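# Learning Deterministic Context Free Languages from Strings Aided by Random Interruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an algorithm which learns deterministic pushdown automata from strings, without parse trees, queries or negative examples. The sample is produced by a deterministic recursive transition network with probabilities on its moves, whose output length has an exponential tail. Every deterministic context free language has such a network, if sentences may be left unfinished. Suppose that each state and each return of the network breaks off the sentence with its own probability, drawn independently from a bounded density, and small in the case of returns. We prove that, whatever the other probabilities are, the algorithm finds in polynomial time, with high probability, an automaton which predicts the next word well and accepts nothing outside the language. It finds the language exactly when the accuracy parameter is at most the probability of the rarest move. Interruptions are not needed if the states have distinguishable next-word distributions and the returns lead directly to distinct states. Without interruptions, prediction for general networks is as hard as learning parity with noise, even when the word probabilities are random.

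## 1 Introduction

By Gold's theorem [9], the context free languages cannot be identified from arbitrary presentations of positive examples. Seginer [20] proposed to let the sample distribution help. His learner receives unlabeled parse trees, selects a finite set of frequent contexts, and uses these to classify subtrees. Every context free language is learned for some choice of contexts, but whether the sample supplies a good choice is left as an empirical matter. This raises the question of what property of a distribution would guarantee success, and whether it could also replace the parse trees and make learning efficient.

If efficiency is not required, a sample drawn from a probabilistic grammar is enough ([11],[2]). Efficient algorithms have needed either structural information or a restricted class of languages. Sakakibara [19] learns all context free grammars with queries about parse trees. Kumar, Madhusudan and Viswanathan [15] learn recursive automata with queries when calls and returns are visible in the input. From plain strings there are polynomial results for probabilistic deterministic finite automata with distinguishable states ([18],[7]), for substitutable languages [6], for unambiguous NTS grammars under conditions on the distribution [5], and for hierarchical grammars with a fixed tree shape [14]. Recent work shows that annotating examples with computational traces overcomes Gold's theorem for very large classes ([16],[17],[4]), but its subject is identification in the limit. We know of no earlier polynomial time algorithm which covers all deterministic context free languages and has to discover the stack operations from random strings.

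We model the speaker as a deterministic recursive transition network [22] with probabilities, that is, a labeled recursive Markov chain ([1],[8]) whose procedures have one entry and any number of exits. The learner hears only what the network utters. Nothing in an utterance marks the state, the beginning of a call or its end. Throughout, we assume that the length of an utterance has an exponential tail with scale $M$.

Our main result (sections 4 and 5) concerns a speaker who sometimes breaks off, either in the middle of a word or between words. Each state and each return has its own probability of doing so. We assume that these probabilities were drawn independently from densities bounded by $\phi$, and that those of the returns are at most $1/(2M)$. They are drawn once and are unknown to the learner. This is an assumption of the kind used in smoothed analysis ([21],[12]). The network and its word probabilities are arbitrary. With probability $1-\delta$, a network of size $n$ is then learned to accuracy $\varepsilon$ in time polynomial in $n$, $M$, $\phi$, $1/\varepsilon$ and $1/\delta$. The learned automaton does not over-generalize, and it accepts exactly the right language if every move which is used at all is used with probability at least $\varepsilon$. If the uninterrupted network already satisfies the length bound, any inverse polynomial rate of interruption is enough.

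The same algorithm (section 2) works from complete sentences alone if different states have noticeably different next-word distributions and the returns lead directly to distinct states (section 3). This gives a pushdown counterpart of the results for finite automata. Some condition on the returns is necessary. In section 5 we show that long sequences of returns which never fail can hide a noisy parity problem, even when the word probabilities are random.

As in [18] and [7], the algorithm repeatedly takes a frequent unexplored move and identifies its target by the distribution of what follows. The new problem is to find the stack. When two moves are first found to reach the same state, the learner stores the two sets of strings which arrive through them. These serve as context sets. If the state is not the entry of a procedure, the two sets have exactly the same future. If it is an entry, their futures agree until the procedure returns, and the way in which they then disagree identifies the exit. One pair of context sets for each state is enough.

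## 2 The Learning Algorithm

A *network* $N$ over a finite set $\Sigma$ of words consists of finitely many *procedures*. Each has its own *states*, one of which is its *entry*, and its own *exits*. One procedure is the main procedure. It has no exits, and its entry is the *start state*.

Every state $v$ has a probability distribution $p_v$ on $\Sigma'=\Sigma\cup\{\dashv,?\}$. Here $\dashv$ is the full stop and $?$ stands for a word which is cut off. A pair $(v,a)$ with $p_v(a)>0$ is a *word move* if $a\in\Sigma$, and a *final move* if $a=\dashv$. A word move has a target $t(v,a)$. This is a non-entry state or an exit of the procedure of $v$, or the entry of any procedure other than the main one. In the last case the move is a *call*.

For every call $b$ and every exit $x$ of the called procedure there is a *return move* $(b,x)$. Its target $t(b,x)$ is a non-entry state or an exit of the procedure from which $b$ is made, and it has a *failure probability* $q(b,x)$. The *size* $n$ of $N$ is the total number of words, states, exits and moves.

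To produce an *utterance*, the network begins at the start state with an empty stack. At a state $v$ it emits a symbol $a$ drawn from $p_v$. If $a$ is $\dashv$ or $?$, the utterance ends. Otherwise the network goes to $t(v,a)$, pushing $(v,a)$ if this is a call. At an exit $x$ it pops a call $b$. With probability $q(b,x)$ the utterance ends there, with no further symbol. Otherwise the network goes to $t(b,x)$. The learner receives independent utterances.

The language $L(N)$ consists of the strings $w\in\Sigma^*$ for which $w{\dashv}$ has positive probability. The words determine the moves, so we may speak of the *run on* $w$. It includes the returns after the last word and ends at a state. An *activation* is the part of a run from a call to the exit at which that call is popped.

Let $T$ be the number of symbols in an utterance. We always assume that, for some $M\ge1$,

$$
\mathbf E\,e^{T/M}\le2\ \text{ when no return fails},\qquad q(b,x)\le\frac1{2M}\ \text{ for all }(b,x). \tag{1}
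$$

All norms are $\ell_1$ norms. The network is *$\mu$-distinguishable* if $\|p_v-p_{v'}\|\ge\mu$ for all states $v\ne v'$. The learner is given $\Sigma$, numbers $\varepsilon,\delta\in(0,1)$, and upper bounds on $n$, $M$ and, where relevant, $1/\mu$ and $\phi$.

The output is a deterministic pushdown automaton $H$ with an estimated next-symbol distribution attached to each state. We call it *$\varepsilon$-good* if the following hold.

(a) $L(H)\subseteq L(N)$.

(b) With probability at least $1-\varepsilon$ over a new utterance, $H$ reads all its words and its full stop, if any, and after every prefix $w$ of these words gives an estimate within $\varepsilon$ of $p_v$, where $v$ is the state at which the run of $N$ on $w$ ends.

(c) If every move which is made with positive probability is made with probability at least $\varepsilon$, then $L(H)=L(N)$.

A condition like that in (c) is unavoidable, since a final move of tiny probability changes the language but is not seen in a small sample.

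Let $\pi(w)$ be the probability that an utterance begins with $w$. For $P\subseteq\Sigma^*$ write

$$
\pi(P)=\sum_{w\in P}\pi(w),\qquad A(P)=\sum_{a\in\Sigma'}\pi(Pa).
$$

Thus $\pi(P)$ is the expected number of prefixes of an utterance which lie in $P$. The quantity $A(P)$ counts only those after which the network arrives at a state.

The algorithm keeps the following data.

- A list of states with estimates of their distributions. Initially it contains the start state, whose distribution is estimated from first symbols.
- A set of *marked* states, initially empty. Each marked state $v$ has two *context sets* $P_1^v,P_2^v\subseteq\Sigma^+$, which never change.
- A subset of the marked states, called *recognized*. Each has a list of exits, and each listed exit has a vector, its *signature*.
- A *table* $K$ of moves, initially empty. The value of a word or return move in the table is a listed state or exit.

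These data define an automaton $H$. At a state $v$, on the word $a$, it looks up $(v,a)$, and pushes this pair if the value is a recognized state. While the current value is an exit $x$, it pops a pair $b$ and looks up $(b,x)$. It accepts on $\dashv$ if $(v,\dashv)$ is in the table, and rejects if it has to pop an empty stack.

If a required pair $m$ is missing from the table, $H$ *stalls at* $m$. The *height* of the stall is the height of the stack at that moment, after popping $b$ if $m=(b,x)$. Let $E_m$ be the set of strings on which $H$ stalls at $m$ while processing the last symbol. An utterance has at most one prefix in the union of these sets.

For a marked state $v$, let $U_{v,m}$ be the set of strings with the following property. Started at $v$ with an empty stack, $H$ stalls at $m$ with height zero while processing the last word, and has not come back to $v$ with an empty stack in the meantime. Define the vector $g^v$ by

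$$
g^v(i,a)=\frac1{A(P_i^v)}\sum_{w\in P_i^v}\ \sum_{u\in U_{v,m}}\pi(wua),\qquad i\in\{1,2\},\ a\in\Sigma'. \tag{2}
$$

It records what follows the move $m$ when $v$ was reached through each of its context sets.

Put

$$
\tau=\frac{\varepsilon}{4n},\qquad \kappa=\frac{\tau}{4M},\qquad \lambda_0=\frac{\tau\kappa}{M},\qquad \ell=\lceil M\ln(4/\tau)\rceil .
$$

The algorithm also uses a margin $\gamma\le\min(\mu,\varepsilon)$, to be chosen later. It repeats the following steps.

1. Draw a fresh *batch* of utterances and cut each after $\ell$ symbols. Call a move $m$ frequent if at least a fraction $2\tau$ of the batch has a prefix in $E_m$. If no move is frequent, output $H$. Otherwise take the first prefix $w$ in the batch which lies in $E_m$ for a frequent $m$. If $m$ is a final move, enter it in the table and begin the next iteration.

2. Estimate $g^v$ for every marked $v$. Say that $v$ *responds* if the estimate of $\|g^v(1,\cdot)-g^v(2,\cdot)\|$ exceeds $\lambda_0\gamma/2$.

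3. If no state responds, estimate the vector $(\pi(E_ma)/A(E_m))_{a\in\Sigma'}$. Let $z$ be the listed state whose estimate is within $\gamma/2$ of it, adding a new state if there is none.
   - Suppose that $z$ is unmarked, that $m=(v_2,a_2)$ is a word move, and that the table already contains a word move $(v_1,a_1)$ with value $z$. Then mark $z$. Let $P_i^z$ consist of the strings $w'a_i$ such that the present $H$ reads $w'$ without stalling and ends at $v_i$. Keep a copy of $H$ to decide membership in these sets, and empty the table.
   - Otherwise enter $m$ in the table with value $z$.

4. If some state responds, let $v$ be the responding state which $H$ visited last on $w$, among its visits with stack height equal to the height of the stall.
   - If $v$ is not recognized, make it recognized and empty the table.
   - Otherwise normalize the estimate of $g^v$ to have norm one. Let $x$ be the listed exit of $v$ whose signature is within $\gamma/2$ of this vector, adding a new exit with this signature if there is none. Enter $m$ in the table with value $x$.

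The estimates in steps 2–4 use fresh utterances, separate from the batches. Sample sizes are given in the next section. The algorithm gives up if a step cannot be carried out, or after $(2n+1)(n+1)$ iterations.

## 3 Convergence of the Algorithm

We begin with the consequences of (1). They remain true when $M$ is increased, which is why an upper bound on $M$ is enough.

**Lemma 1.** *We have $\mathbf E\,T^k\le k!M^k$ for $k\ge1$, and $\Pr(T>t)\le2e^{-t/M}$. Let $P\subseteq\Sigma^+$ satisfy $\pi(P)\ge\tau$, and for $w\in P$ let $S(w)$ be a product of at most $|w|$ factors of the form $1-q(b,x)$. Then $\sum_{w\in P}\pi(w)S(w)\ge\kappa\pi(P)$. In particular, $A(P)\ge\kappa\tau$.*

*Proof.* Failures only shorten an utterance, so $\mathbf E\,e^{T/M}\le2$. The first two claims follow from the exponential series and Markov's inequality. Each factor $1-q(b,x)$ is at least $e^{-1/M}$, and

$$
\sum_{w\in P}\pi(w)e^{|w|/M}\le\mathbf E\sum_{j=1}^Te^{j/M}\le(M+1)\,\mathbf E\,e^{T/M}\le4M.
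$$

By the Cauchy–Schwarz inequality, $\pi(P)^2\le4M\sum_{w\in P}\pi(w)S(w)$, which gives the third claim. The last one follows because at most $|w|$ returns can follow $w$. $\square$

We now describe what the algorithm should find. Call a procedure marked, or recognized, if its entry is. A move is *visible* unless it is a return from an unrecognized procedure. A run is *within* $K$ if all its visible moves are in $K$.

Suppose that $K$ contains at most one call to each unmarked procedure. Let $m$ be a visible word or return move, made by a run which was within $K$ until then. After $m$, the run makes zero or more returns from unmarked procedures, and reaches either a state or an exit of a marked procedure. Each of these returns pops the only call in $K$ to its procedure. The point reached therefore depends only on $m$, and we call it the *outcome* of $m$.

The same outcome is reached in a run started at a marked entry on top of an arbitrary stack, as long as $m$ is made during the initial activation. Indeed, the returns in question stop at an exit of that activation at the latest. Note also that the outcome of $m$ is an entry exactly when $m$ is a call.

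In the *ideal execution* of the algorithm, step 1 is unchanged, but the learner is then told the outcome of $m$. If it is a state $z$, the learner acts as in step 3 with this $z$. If it is an exit $x$ of the procedure with entry $v$, the learner acts as in step 4 with these $v$ and $x$. For given targets of the moves, the ideal execution is determined by the batches. We analyze it first and then show that the real execution follows it.

**Lemma 2.** *The ideal execution ends within $(2n+1)(n+1)$ iterations. At the beginning of each iteration the following hold.*

(i) *$K$ contains at most one call to each unmarked procedure, and the value of each word or return move in $K$ is its outcome.*

(ii) *No run within $K$ reaches an exit of a procedure which is marked but not recognized.*

(iii) *Until it stalls, $H$ passes through the same states as $N$, and its stack consists of the pending calls to recognized procedures. This also holds during an activation started at a marked entry, counting only calls made since that start.*

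*Proof.* The table is emptied only when a state becomes marked or recognized, hence at most $2n$ times. Every other iteration but the last adds one of at most $n$ moves. This bounds the number of iterations.

Claim (i) holds for an empty table. Step 3 never enters a second call to an unmarked procedure. Marks do not change while the table grows, so the outcomes of earlier moves do not change. This proves (i).

For (ii), the first such exit reached would be the outcome of the last visible move before it. Step 4 never enters a move with such an outcome.

Claim (iii) follows from (i) by induction on the number of visible moves. The value of a move is a recognized state exactly when the move is a call to a recognized procedure, so $H$ pushes the right calls. When the value is an exit, this exit belongs to a recognized procedure. The call on top of the stack of $N$ is then also on top of the stack of $H$, and both machines make the same return. $\square$

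Say that the batches are *accurate* if, in every iteration of the ideal execution and for every move $m$, the fraction of the batch with a prefix in $E_m$ is within $\tau$ of $\pi(E_m)$. Cutting after $\ell$ symbols changes the expectation by at most $\tau/2$. By Hoeffding's inequality, batches of size $O(\tau^{-2}\log(2n/\delta))$ are therefore accurate with probability at least $1-\delta$. We fix such a size. It does not depend on $\gamma$, which will matter in section 4.

With accurate batches, every selected move has $\pi(E_m)\ge\tau$. Each context set contains the set $E_m$ of its last move, as it was when that move was selected. Hence also $\pi(P_i^v)\ge\tau$.

The next lemma shows that only entries can respond.

**Lemma 3.** *In the ideal execution, if a marked state $v$ is not an entry, then $g^v(1,\cdot)=g^v(2,\cdot)$ in every later iteration.*

*Proof.* Let $C$ be the procedure of $v$. Let $K$ be the table at the time when $v$ was marked, with visibility understood as at that time, and let $m_1,m_2$ be the two word moves with outcome $v$. Let $W$ be the set of strings whose run is within $K$ and ends with a call to $C$. If $C$ is the main procedure, let $W$ contain only the empty string.

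Let $V_i$ be the set of strings whose run, started at the entry of $C$ with an empty stack, ends at $v$ with an empty stack, has $m_i$ as its last word move, and is within $K$ before that move. Cutting a string at the beginning of the activation in which it ends shows that $P_i^v=WV_i$, with unique factorization.

The probability of emitting $w'u\in WV_i$ and arriving at $v$ is $\pi(w')$ times a number which depends only on $u$. The stack on arrival is the one left by $w'$. After division by $A(P_i^v)$, the distribution of the stack is therefore the same for $i=1$ and $i=2$. The state is $v$ in both cases, so every continuation $ua$ in (2) has the same probability for both values of $i$. $\square$

Now let $v$ be a marked entry. Its context sets end with two different calls $b_1,b_2$, and $A(P_i^v)=\pi(P_i^v)$. For an exit $x$ of its procedure, let $R(w,x,a)$ be the probability that $N$, placed at $x$ with the stack left by $w$, completes its returns and emits $a$. Put

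$$
g_x(i,a)=\frac1{\pi(P_i^v)}\sum_{w\in P_i^v}\pi(w)R(w,x,a),\qquad G_i(x)=\sum_{a\in\Sigma'}g_x(i,a).
$$

If the batches are accurate, Lemma 1 gives

$$
\kappa\le G_i(x)\le1. \tag{3}
$$

**Lemma 4.** *Suppose that the batches are accurate. Let $m$ be a word or return move selected in the ideal execution, with its string $w\in E_m$.*

(i) *If the outcome of $m$ is a state $z$, then $g^v(1,\cdot)=g^v(2,\cdot)$ for every marked $v$, and $\pi(E_ma)/A(E_m)=p_z(a)$ for all $a\in\Sigma'$.*

(ii) *If the outcome is an exit $x$ of the procedure with entry $v$, then $g^v=\lambda g_x$ for some $\lambda\ge\lambda_0$. Moreover, $v$ is the last marked entry which $H$ visits on $w$ with stack height equal to the height of the stall.*

*Proof.* (i) The run on every string in $E_m$ ends at $z$, which gives the formula. By Lemma 3 it remains to consider a marked entry $v$. Read from $v$, a string $u\in U_{v,m}$ leads to $z$ without ending the initial activation. The probability of $ua$ therefore does not depend on the stack below, and the two halves of $g^v$ are equal.

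(ii) Let $C$ be the procedure of $v$. Write any string of $E_m$ as $w'u$, where $w'$ ends with the call which began the activation that now reaches $x$. At the stall, all calls pending above this one are to unmarked procedures, because they are popped on the way to the outcome. Hence $H$ visits $v$ at the end of $w'$ with the height of the stall, and its stack never becomes lower during $u$.

A later visit to a recognized entry has a greater height. There is no later visit to a marked, unrecognized entry, because by Lemma 2(ii) that call would still be pending. This proves the claim about the last visit. It also shows that $u\in U_{v,m}$.

Conversely, let $N$ read some $u\in U_{v,m}$ from $v$, on top of any stack. It makes the move $m$ and reaches $x$. We claim that this ends the initial activation. If not, a later call to $C$ is pending. Since the stall has height zero, none of the pending calls made during $u$ is to a recognized procedure. So at that later call $H$ came back to $v$ with an empty stack, contrary to the definition of $U_{v,m}$.

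Let $\lambda$ be the sum over $u\in U_{v,m}$ of the probability that $N$, started at $v$, emits $u$ and then reaches $x$ without a failure. By the claim, $\lambda$ does not depend on the stack below, and (2) gives $g^v=\lambda g_x$. Finally, the factorization $w'u$ and Lemma 1 give

$$
\kappa\tau\le A(E_m)\le\lambda\sum_{w'\in\Sigma^+}\pi(w')\le\lambda M.\qquad\square
$$

The factor $\lambda$ contains everything that happened inside the procedure, and normalization removes it. It remains to know that the vectors $g_x$ are far enough apart. Call the ideal execution *$\gamma$-separated* if, for every entry which it marks and all exits $x,x'$ of that procedure,

$$
\|g_x(1,\cdot)-g_x(2,\cdot)\|\ge\gamma,\qquad\text{and}\qquad
\left\|\frac{g_x}{\|g_x\|}-\frac{g_{x'}}{\|g_{x'}\|}\right\|\ge\gamma\ \text{ if }x\ne x'. \tag{4}
$$

**Lemma 5.** *Let $N$ be $\mu$-distinguishable and satisfy (1), and let $\gamma\le\min(\mu,\varepsilon)$. Condition on any accurate batches for which the ideal execution is $\gamma$-separated. With probability at least $1-2\delta$, the algorithm outputs an $\varepsilon$-good automaton, using a sample size and time polynomial in $n$, $M$, $1/\varepsilon$, $1/\gamma$ and $1/\delta$.*

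*Proof.* Consider the quantities which would be estimated along the ideal execution. There are polynomially many. Each is a ratio of two expectations of counts in an utterance, and each count is at most $T^2$. By Lemma 1, the counts have second moment at most $24M^4$, and the denominators are at least $\kappa\tau$. Chebyshev's inequality therefore gives a polynomial sample size for which, with probability at least $1-\delta$, every estimated vector has error at most

$$
\eta=\lambda_0\kappa\gamma/16.
$$

Assume this. We show by induction that the real execution is the ideal one.

If the outcome of $m$ is a state $z$, then no state responds, by Lemma 4(i), and step 3 obtains $p_z$ to within $\gamma/16$. Different states are at distance at least $\gamma$. So step 3 finds $z$ if it is listed and adds it otherwise.

If the outcome is an exit $x$ of the procedure with entry $v$, then $v$ responds, by Lemma 4(ii) and (4). By Lemma 3, every responding state is an entry. By Lemma 4(ii), step 4 therefore chooses $v$. We have $\|g^v\|\ge2\lambda_0\kappa$ by (3), so the normalized estimate is within $2\eta/(2\lambda_0\kappa)=\gamma/16$ of $g_x/\|g_x\|$. By (4), the exit is identified correctly whenever $v$ is recognized. This completes the induction.

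At the end, every move has $\pi(E_m)<3\tau$. So $H$ stalls on a new utterance with probability at most $3n\tau<\varepsilon$. Properties (a) and (b) follow from Lemma 2(iii). If $N$ makes a visible move outside $K$ while producing an utterance, then $H$ stalls on that utterance. Under the hypothesis of (c), every visible move which can occur is therefore in $K$, and $L(H)=L(N)$.

Membership in each set used by the algorithm is decided by running one of at most $n+1$ automata of size $O(n)$. The time is thus polynomial in the parameters and the total length of the sample. By Markov's inequality, this length is polynomial with probability at least $1-\delta$. $\square$

For one class of networks separation is automatic. Say that $N$ has *direct and distinct returns* if the target of every return is a state and, for any two different calls $b,b'$ to the same procedure,

- $t(b,x)\ne t(b',x)$ for every exit $x$, and
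- the pair $(t(b,x),t(b',x))$ determines $x$.

This holds, for example, if every return move has a target state of its own. Words may be shared freely between calls, exits and other moves.

**Theorem 1.** *Let $N$ be a $\mu$-distinguishable network with direct and distinct returns which never fail, and suppose that it satisfies (1). With probability at least $1-\delta$, the algorithm outputs an $\varepsilon$-good automaton in time polynomial in $n$, $M$, $1/\mu$, $1/\varepsilon$ and $1/\delta$.*

*Proof.* Here $g_x(i,\cdot)=p_{t(b_i,x)}$ and $\|g_x\|=2$. Hence (4) holds with $\gamma=\min(\mu/2,\varepsilon)$. Apply Lemma 5 with $\delta/3$ in place of $\delta$. $\square$

If no state emits $?$, the sample in Theorem 1 consists entirely of complete, correct sentences. A small example is $\{a^kb^k\}_{k\ge1}\cup\{a^kc^k\}_{k\ge1}$, a standard language with no LL($k$) grammar. The start state calls a procedure on $a$. The entry of this procedure calls it again on $a$, and goes to the exits $x_b$ and $x_c$ on $b$ and $c$. The recursive call returns from $x_b$ to a state which emits $b$ and goes to $x_b$, and likewise for $c$. The first call returns to a state which emits $\dashv$.

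## 4 Separating the Exits by Random Interruptions

In a general network the target of a return may be another exit. An unbounded number of returns can then occur between two words, and they can carry out any finite state computation on the stack. The probability of getting through them is a product of unknown factors, which the learner sees only as an average over many stacks. Moreover, the context sets over which the average is taken were chosen using a sample, so they depend on the failure probabilities.

Two facts overcome these difficulties. The second call to a procedure does not occur inside the strings of its context sets, except as the last move of the second set. And the batches, which determine the context sets, are too small to reveal the failure probabilities at the precision $\gamma$.

**Lemma 6.** *Suppose that the failure probabilities $q(b,x)$ are independent random variables in $[0,1/(2M)]$ with densities at most $\phi$, and that the length bound in (1) holds. There is a choice of $\gamma_0$, with $1/\gamma_0$ polynomial in $n$, $M$, $\phi$, $1/\varepsilon$ and $1/\delta$, such that with probability at least $1-3\delta$ the batches are accurate and the ideal execution is $\gamma_0$-separated.*

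*Proof.* Draw in advance the batches for all $(2n+1)(n+1)$ possible iterations, and let $Z$ be their total size. We generate them as follows. For each utterance, draw a run without failures, up to its first $\ell$ symbols. It contains at most $\ell$ returns. Attach to each an independent uniform number $\xi\in[0,1]$. The utterance breaks off at the first return $(b,x)$ whose number is smaller than $q(b,x)$.

The runs and the numbers $\xi$ are independent of the failure probabilities. The numbers cut $[0,1]$ into at most $Z\ell+1$ intervals. Condition on the runs, on the numbers, and on the interval containing each $q(b,x)$. This determines the batches, and hence the ideal execution and all its context sets. The failure probabilities are still independent, each with its original density restricted to an interval and renormalized.

The probability that some $q(b,x)$ lies in an interval to which its distribution gives mass less than $\delta/(n(Z\ell+1))$ is at most $\delta$. Outside this event, all conditional densities are at most

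$$
\phi'=\phi\,n(Z\ell+1)/\delta .
$$

Consider a marked entry $v$, with calls $b_1,b_2$, and an exit $x$ of its procedure. Put $s=1-q(b_2,x)$. When $v$ was marked, $b_2$ was not in the table. So $b_2$ does not occur in the run on a string of $P_1^v$, and occurs only as the last move in the run on a string of $P_2^v$. Consequently $\pi(w)$ does not depend on $s$ for $w$ in either set. In the definitions of the vectors $g_y$, for $y$ an exit of this procedure, the return $(b_2,x)$ is made only when $i=2$ and $y=x$, and then exactly once. Therefore

$$
G_2(x)=sB,
$$

where $B$ does not depend on $s$. Neither do $G_1(x)$, nor $G_1(x')$ and $G_2(x')$ for $x'\ne x$.

It follows that each of the quantities

$$
G_1(x)-G_2(x),\qquad G_1(x)G_2(x')-G_1(x')G_2(x)\quad(x'\ne x) \tag{5}
$$

has the form $\alpha-s\beta$, with $\alpha$ and $\beta$ determined by the other failure probabilities. If the batches are accurate, then $\beta\ge\kappa^2$ by (3). The conditional probability that $\beta\ge\kappa^2$ and $|\alpha-s\beta|<4\gamma_0$ is at most $8\gamma_0\phi'/\kappa^2$. Each entry is marked at most once, so there are at most $n^2$ quantities (5). Take

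$$
\gamma_0=\frac{\delta\kappa^2}{8n^2\phi'} .
$$

Then, with probability at least $1-3\delta$, the batches are accurate and all quantities (5) have absolute value at least $4\gamma_0$.

The first of them is a lower bound, in absolute value, for $\|g_x(1,\cdot)-g_x(2,\cdot)\|$. This gives the first part of (4). For the second part, the coordinates with $i=1$ in $g_x/\|g_x\|$ sum to $G_1(x)/(G_1(x)+G_2(x))$. These sums for $x$ and $x'$ differ by

$$
\frac{|G_1(x)G_2(x')-G_1(x')G_2(x)|}{(G_1(x)+G_2(x))(G_1(x')+G_2(x'))}\ge\frac{4\gamma_0}{4}=\gamma_0.\qquad\square
$$

**Theorem 2.** *Let $N$ be any $\mu$-distinguishable network satisfying the length bound in (1). Let its failure probabilities be drawn independently from $[0,1/(2M)]$ with densities at most $\phi$. With probability at least $1-\delta$ over these draws and the sample, the algorithm outputs an $\varepsilon$-good automaton in time polynomial in $n$, $M$, $\phi$, $1/\mu$, $1/\varepsilon$ and $1/\delta$.*

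*Proof.* Apply Lemmas 5 and 6 with $\gamma=\min(\gamma_0,\mu,\varepsilon)$, and with $\delta/5$ in place of $\delta$. $\square$

## 5 The Class of Learnable Languages

We now remove the assumption of distinguishability and show that every deterministic context free language is covered. The next lemma is a form of the known correspondence between pushdown automata and recursive state machines [1]. We include a proof because our networks have a particular normal form.

**Lemma 7.** *Every deterministic context free language $L$ is the language of a network which never emits $?$ and whose size is polynomial in that of a given deterministic pushdown automaton for $L$.*

*Proof.* We use the polynomial constructions from the proof of closure under complement ([10], chapter 10). They give an automaton which never empties its stack and never makes infinitely many consecutive silent moves. Whenever it has no silent move it can read every word, and its control state shows whether the input so far is in $L$.

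Consider the silent moves from a control state $r$ with $X$ on top of the stack. If they eventually pop $X$, replace them by a single pop. Otherwise they stop with $X$ replaced by a nonempty string. This string has polynomial length, since otherwise some pair of control state and top symbol would recur above itself and the moves would not stop. In this case postpone the moves and carry them out together with the next word, counting $(r,X)$ as accepting if they end in an accepting state. Now every silent move is a pop, and every reading move replaces the top symbol by a string.

A *position* is a pair $(r,\beta)$, where $\beta$ is the initial stack symbol or a nonempty suffix of one of these strings, such that the automaton reads in control state $r$ with the first symbol of $\beta$ on top. Let $[r,\beta]$ be the result of performing silent pops for as long as they stay within $\beta$. It is a position or, if $\beta$ is used up, a control state.

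Make one procedure for each position. Its states are copies of all positions, together with a further copy of its own position as the entry. Its exits are copies of the control states. Suppose that reading $a$ in control state $r$ with $X$ on top leads to $r'$ and replaces $X$ by $\alpha$.

- If $[r',\alpha]$ is a position, the move from $(r,X\beta)$ on $a$ calls its procedure. The return with exit $r''$ has target $[r'',\beta]$.
- If $[r',\alpha]$ is a control state $r''$, the move has target $[r'',\beta]$.

The main procedure is an additional copy of the procedure of the initial position. Its exits are never reached and are deleted. Targets which no run uses are chosen arbitrarily. Give a final move to every accepting position, and positive probabilities to all moves.

By induction on the input, the stack of the automaton is the string of the current position followed by the strings $\beta$ left behind by the pending calls. The network therefore has language $L$. $\square$

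To *interrupt* a network which never emits $?$, choose a number $c_v\in[0,1]$ for every state and a failure probability for every return. At the state $v$, the interrupted network emits $?$ with probability $c_v$ and otherwise follows $p_v$. The language is unchanged as long as all these numbers are less than one.

**Theorem 3.** *Let $L$ be any deterministic context free language. Let $N$ be any network of size $n$ for $L$ which never emits $?$, with arbitrary word probabilities. Interrupt it using independent random numbers $c_v\in[0,1]$ and $q(b,x)\in[0,1/(2M)]$ with densities at most $\phi$. Assume either that $N$ satisfies the length bound in (1), or that $M\ge4$ and all $c_v$ are drawn from $[3/M,1]$. Then:*

(i) *With probability at least $1-\delta$, the algorithm outputs an automaton which is $\varepsilon$-good for the interrupted network, in time polynomial in $n$, $M$, $\phi$, $1/\varepsilon$ and $1/\delta$. In particular, it accepts exactly $L$ if every move of that network which can occur is made with probability at least $\varepsilon$.*

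(ii) *There is a single learner, given only $\Sigma$, whose hypotheses with probability one all accept $L$ from some point on.*

*Proof.* The interrupted network satisfies (1). Under the first assumption this holds because interruptions shorten utterances. Under the second, $\Pr(T-1\ge t)\le e^{-3t/M}$, so $\mathbf E\,e^{T/M}\le\frac32e^{1/M}\le2$.

For two different states, $\Pr(|c_v-c_{v'}|<\mu)\le2\phi\mu$. With $\mu=\delta/(2\phi n^2)$, the interrupted network is therefore $\mu$-distinguishable with probability at least $1-\delta/2$. Fix such numbers $c_v$ and apply Theorem 2 with $\delta/2$. This proves (i).

For (ii), at stage $k\ge2$ run the algorithm with the bound $k$ for $n$, $M$ and $\phi$, and with $\varepsilon=1/k$ and $\delta=1/k^2$. The bounds are valid for all large $k$. By the Borel–Cantelli lemma, with probability one the output is $1/k$-good at all but finitely many stages. Eventually $1/k$ is smaller than the probability of every move which can occur, and property (c) applies. $\square$

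The interruptions can be very rare. Suppose that $N$ satisfies the length bound and that all $c_v$ and $q(b,x)$ are uniform on $[0,\sigma]$, with $\sigma\le1/(2M)$. A run contains at most $2T$ opportunities to break off. At most a fraction $2\sigma M$ of the utterances is therefore unfinished, while the running time is polynomial in $1/\sigma$.

Our last result shows that the failures cannot be omitted from Theorem 2. In the *noisy parity problem*, one is given examples $(y,\langle s,y\rangle+e)$ over $\mathbb F_2$, where $y$ is uniform in $\mathbb F_2^d$ and $e=1$ independently with probability $1/10$. The task is to find $s$. No polynomial time algorithm is known (see [3]). Kearns et al. [13] used this problem to show that finite automata with indistinguishable states are hard to learn. We adapt their idea by moving the computation of the parity into the returns.

**Theorem 4.** *Suppose that, for $\mu$-distinguishable networks which satisfy (1) and have no interruptions, some algorithm runs in time polynomial in $n$, $M$, $1/\mu$ and $1/\varepsilon$, and with probability $9/10$ outputs a polynomial time predictor with property (b). Then the noisy parity problem can be solved in polynomial time with probability at least $1/2$. This remains true if the algorithm is only required to work when every random choice of the network is between two words, with probabilities drawn independently and uniformly from $[0.4,0.6]$.*

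*Proof.* We may assume that $d$ is large. Put $D=d^2$, and let $s'\in\mathbb F_2^D$ be obtained by repeating each bit of $s$ in a block of length $d$. Take $D$ procedures with entries $v_1,\dots,v_D$. The first is the main one, and each of the others has exits $0$ and $1$.

For $i<D$, both words $0$ and $1$ at $v_i$ call procedure $i+1$. At $v_D$ the word $a$ leads to the exit $s'_Da$. For $i>1$, the return of the call $(v_i,a)$ with exit $x$ leads to the exit $x+s'_ia$. For $i=1$ it leads to a state $z_{x+s'_1a}$. The states $z_0$ and $z_1$ emit one more bit and go to a state which emits $\dashv$.

Choose the probabilities of the word $1$ at $v_1,\dots,v_D,z_0,z_1$ independently and uniformly from $[0.4,0.6]$. With probability $1-O(1/d)$ the network is $\mu$-distinguishable for $\mu=d^{-5}$. It satisfies (1) with $M=2(D+2)$.

Given a noisy parity example $(y,h)$, we produce an utterance without knowing $s$. Draw the $j$th block of words with the chosen probabilities, conditioned on its parity being $y_j$. Then emit $1$ with probability $\theta_h$ and $0$ otherwise, where

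$$
0.9\,\theta_x+0.1\,\theta_{1-x}=p_{z_x}(1),\qquad x=0,1.
$$

These equations have a solution in $[0,1]^2$. Finally emit $\dashv$. Under the network, the parity of each block is within $5^{-d}$ of uniform. The simulated utterance is thus within total variation distance $d\,5^{-d}$ of a true one, which is negligible for a polynomial sample.

Run the supposed algorithm with $\varepsilon=\mu/3$. For a fresh uniform $y$, draw the first $D$ words as above. The prediction for the next word is nearer to $p_{z_{\langle s,y\rangle}}$ than to the other distribution, except with probability $\varepsilon+d\,5^{-d}$. Label $2d$ fresh vectors in this way. With probability $1-o(1)$ all labels are right and the vectors span $\mathbb F_2^d$. Gaussian elimination then gives $s$. $\square$

## 6 Conclusion

For deterministic context free languages, the sample distribution can take the place of parse trees. If the speaker is a recursive network with the length bound and the independent random interruption rates of Theorem 3, then its language can be learned from strings in time polynomial in the parameters of that theorem and in the inverse probability of the rarest move. The algorithm relies on three things: extending the hypothesis only where it is used often, comparing the futures of two context sets which reach the same state, and choosing these sets with a smaller sample than is used to compare them.

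Two restrictions remain. The interruption rates must be independent across the states and returns of the network. Lemma 7 makes several copies of each transition of a pushdown automaton, and we do not know whether the result holds when the copies share their rates. The algorithm also depends on each prefix having a single run, so nondeterministic context free languages are not covered.
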